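# Removing the Sources of Error in MBAR When Only the End States Are Known to Mix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multistate Bennett Acceptance Ratio (MBAR) combines simulations of many thermodynamic states. Poorly sampled states can dominate its error and invalidate its error bars. We give a procedure that removes such states, for the free energy difference between two end states. We assume that each sampler preserves its target distribution exactly, and that the number of states and the mixing times of the end states are at most a small power of the simulation budget. Any number of the other states may be trapped. The procedure either abstains or reports an error bar that is valid up to a vanishing correction, uniformly over the samplers of those states. If a well-overlapping set of rapidly mixing states joins the end states, it answers with high probability. With an exhaustive search, its variance is then asymptotically no larger than that of MBAR on the best such set with the best allocation of effort. A greedy version satisfies a weaker bound and solves the MBAR equations only polynomially many times. The procedure passes configurations between states, and we prove that no method based on the energies of independent trajectories can give these guarantees.

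## I. Introduction

Umbrella sampling and alchemical simulations compute a free energy difference by joining two end states with many intermediate states. Each state is sampled by a Markov chain, and the data are usually combined by MBAR [1–4]. The intermediate states are often unphysical, and little is known in advance about how quickly their chains mix.

Li, Van Koten, Dinner and Thiede [5] proved a central limit theorem (CLT) for MBAR with correlated data and split the asymptotic variance into contributions from the states. In their alanine dipeptide calculation, discarding some slow states reduced the error threefold. Their error estimate was also too small by a factor of more than three, both before and after the removal. They left open the construction of a systematic procedure for removing states.

The obvious procedure is to minimize the estimated variance over subsets of states. It can fail, because a chain trapped behind a hidden barrier may decorrelate quickly within its trap. Such a state looks well sampled while it biases the answer. Comparing states with one another does not resolve this, since the trapped states may agree and may be in the majority.

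Earlier guarantees assume more about the intermediate states. The CLT of Ref. 5 and the analysis of optimized weights [6] need every chain in use to be ergodic. Micaletto [7] gives finite-sample bounds for MBAR with independent samples, and for two states with a spectral gap. Lee, Santana-Gijzen and Weare [8] give finite-sample bounds for umbrella sampling when every level set of the collective variable in the sampled region satisfies a log-Sobolev inequality. TRAM [9] and stratified UWHAM [10] use unconverged trajectories, but need a partition that resolves the slow motions. Linked importance sampling [11] and bidirectional Monte Carlo [12] are valid without mixing along a prescribed path, but do not find a path that works. Self-learning umbrella sampling [13] selects states by a free energy cutoff, without an error guarantee.

In the present paper we show that, for samplers that preserve their targets, it is enough to know that the two end states mix. We treat the error estimate of Ref. 5 as a forecast and test it with short expanded-ensemble runs. With high probability, each test either confirms the forecast or identifies a state that mixes slowly. After fewer rounds of removal than there are states, the procedure matches MBAR on the best rapidly mixing, well-overlapping subset, if there is one. The tests use a vanishing fraction of the budget.

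Several ingredients are known: expanded ensembles and their regeneration [14, 15], Rao–Blackwellization of the state index [16], and Kac's recurrence argument [17]. Choosing the most optimistic forecast and eliminating it through one-step prediction errors is an idea from reinforcement learning [18].

## II. Background on MBAR and Asymptotic Error

### A. States and samplers

Let $q_1,\dots,q_L$, with $L\ge2$, be unnormalized densities with respect to a measure $\mu$ on a standard Borel space. Write $c_k=\int q_k\,d\mu\in(0,\infty)$, $\pi_k=q_k/c_k$ and $f_k=-\log c_k$. Averages over $\pi_k$ are denoted $\langle g\rangle_k$. We wish to estimate
$$\Delta=f_L-f_1 .$$

Each state has a Markov kernel $P_k$ on $\{q_k>0\}$ and an arbitrary initial configuration $x_k$ in that set. **We assume throughout that $P_k$ preserves $\pi_k$.** It need not be reversible or irreducible. Cost is measured in applications of the kernels. As in MBAR, configurations are observed only through their energies $-\log q_l(x)$.

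The mixing time of state $k$, possibly infinite, is
$$\tau_k=\min\Big\{t\ge1:\ \sup_x\|P_k^t(x,\cdot)-\pi_k\|_{\rm TV}\le\tfrac14\Big\}.$$
The distance after $t$ steps is then at most $2^{-\lfloor t/\tau_k\rfloor}$. If $\tau_k<\infty$, a bounded function $g$ has asymptotic variance
$$\sigma_k^2(g)=\operatorname{var}_k(g)+2\sum_{t\ge1}\operatorname{cov}_k(g,P_k^tg).$$

### B. The MBAR equations and their asymptotic variance

An *allocation* is a probability vector $\kappa$ whose support $S$ contains $1$ and $L$. States outside $S$ are not used. For weights $w$ supported on $S$, put
$$p_l^w=\frac{w_lq_l}{\sum_j w_jq_j}.$$
Given empirical measures $\bar\pi_k$, the MBAR equations for $w_l=\kappa_le^{\bar f_l}$ are
$$\sum_{k\in S}\kappa_k\,\bar\pi_k(p_l^w)=\kappa_l,\qquad l\in S. \tag{1}$$

Let $p_l$ denote $p_l^w$ at the true free energies, and let $O_{kl}=\langle p_l\rangle_k$ be the overlap matrix. Write $e_k$ for the unit vectors. If $O$ is irreducible, define $u$ and $\chi$ by
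$$(I-O)u=b:=\frac{e_1}{\kappa_1}-\frac{e_L}{\kappa_L},\qquad u_1=0,\qquad \chi=\sum_l u_lp_l. \tag{2}$$
For independent chains with finite mixing times and lengths $\kappa_kN$, the CLT of Ref. 5 gives the MBAR estimate of $\Delta$ the asymptotic variance $\mathcal A(\kappa)/N$, where
$$\mathcal A(\kappa)=\sum_{k\in S}\kappa_k\,\sigma_k^2(\chi). \tag{3}$$
This is our benchmark.

We call $\kappa$ **$\Lambda$-regular** if $\tau_k\le\Lambda$ for all $k\in S$, and the pairs with $\kappa_kO_{kl}\ge1/\Lambda$ form a connected graph on $S$.

## III. A Procedure for Removing States

Given a budget of $N$ steps, set
$$\lambda=N^{1/200},\qquad K=\lceil\lambda^4\rceil,\qquad n=\lceil\lambda^{32}\rceil,\qquad M=\lceil\lambda^{140}\rceil .$$
These exponents are chosen to keep the proofs short. The procedure is given no mixing times.

### A. Forecasts

We begin with an ordinary pilot calculation, running each state for $Mn$ steps. Let $\bar\pi_k$ be the empirical measure of trajectory $k$, and cut the trajectory into $M$ batches of length $n$.

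For an allocation $\kappa$, solve (1) and call the resulting functions $\bar p_l$. Put
$$F_{kl}=\bar\pi_k(\bar p_l),\qquad y=\bar f_L-\bar f_1 .$$
The matrix $F$ is stochastic and satisfies $\kappa F=\kappa$, however poor the data are. Call a pair $\{k,l\}$ a *strong edge* if $\kappa_kF_{kl}+\kappa_lF_{lk}\ge1/\lambda$.

If the strong edges connect $S$, define $\bar u$ and $\bar\chi$ by (2), using $F$ and $\bar p$. Let $v_k$ be the variance of $\bar\chi$ under $\bar\pi_k$. Let $s_k$ be $n$ times the empirical variance of its $M$ batch means. The *forecast* is the plug-in version of (3),
$$\bar{\mathcal A}(\kappa)=\sum_{k\in S}\kappa_ks_k .$$
We call $\kappa$ *admissible* if (1) has a solution, the strong edges connect $S$, and $\bar{\mathcal A}(\kappa)\le\lambda$.

### B. Tours

A *sojourn* in state $k$ from a configuration $x$ is a trajectory $Y_1=x,Y_2,\dots,Y_\ell$ of $P_k$. Its length $\ell\ge1$ is an independent geometric variable with mean $n$. At its end we choose a state $l$ with probability $\bar p_l(Y_\ell)$, and the next sojourn starts in that state from $Y_\ell$.

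A *tour* starts in state $k_0=1$, after a burn-in of $\lceil\sqrt n\,\rceil$ steps of $P_1$ from $x_1$. It makes sojourns in states $k_0,\dots,k_{J-1}$ and stops when $k_J=1$ or $J=K$. It is *lost* if $k_J\ne1$. Different tours are independent.

Let $V_k$ count the sojourns of a tour in state $k$. The scores of sojourn $j$ and of the whole tour are
$$X_j=\frac1{\sqrt n}\sum_{t=1}^{\ell}\big(\bar\chi(Y_t)-\bar\pi_{k_j}(\bar\chi)\big),\qquad W=\sum_{j<J}X_j. \tag{4}$$

### C. Audits and the estimate

An *audit* of $\kappa$ consists of $M$ tours. Let $\tilde X_j$ be $X_j$ clipped to $[-\lambda^2,\lambda^2]$, and put $W_j=\sum_{i<j}\tilde X_i$. For each tour and state, record
$$\Xi_k=\sum_{j<J:\,k_j=k}\big(e_{k_{j+1}}-F_{k\cdot}\big),\qquad C_k=\sum_{j<J:\,k_j=k}\big(W_{j+1}^2-W_j^2-s_k\big). \tag{5}$$
The first quantity compares the moves out of state $k$ with the forecast. The second does the same for the growth of the squared score.

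State $k$ is *flagged* if any of the following occurs:

- **(F1)** Some sojourn in $k$ has $|X_j|>\lambda^2$.
- **(F2)** Some tour has $\|\Xi_k\|_1>\lambda^{5/2}$.
- **(F3)** The average of $\Xi_k$ over the tours has $\ell^1$ norm above $\lambda^{-4}$, or the average of $C_k$ is above $\lambda^{-4}$.

After the pilot calculation, the procedure runs as follows.

1. Form a list of allocations on the states not yet removed. Choose an admissible one with the smallest forecast.
2. Audit it. If any states are flagged, remove them and return to step 1.
3. Otherwise run $m=\lfloor(1-1/\lambda)\kappa_1N/n\rfloor$ new tours, with mean score $\overline W$. Report
$$\hat\Delta=y-\log\Big(1-\frac{\kappa_1\overline W}{\sqrt n}\Big),\qquad \hat{\mathcal A}=(1+\lambda^{-1/2})\,\bar{\mathcal A}(\kappa)+\lambda^{-1/2}. \tag{6}$$

The procedure *abstains* if no allocation is admissible, the budget runs out, or the logarithm is undefined.

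### D. Two lists

The **full list** contains every allocation for which all $N\kappa_k$ are integers. Searching it needs no simulation, but takes arithmetic exponential in $L$.

The **greedy list** uses uniform allocations. Start with the set $S$ of all remaining states, and stop whenever an end state is missing from $S$.

1. Replace $S$ by the strongly connected component of state $1$ in the directed graph $\{k\to l:\bar\pi_k(q_l>0)>0\}$. Equation (1) then has a solution [2, Theorem 1.1].
2. If the strong edges do not connect $S$, replace $S$ by the component of state $1$ and return to step 1.
3. Add the uniform allocation on $S$ to the list. Stop if $S=\{1,L\}$.
4. Delete the intermediate state with the largest apparent autocorrelation time $s_k/(v_k+\lambda^{-4})$, and return to step 1.

With this list, the whole procedure solves (1) at most $L^2$ times.

## IV. Error of the Procedure

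### A. The main theorem

For a set $G$ of states whose uniform allocation is regular, let $\chi^G$ be the corresponding function (2), and define
$$\mathcal A_0(G)=\frac1{|G|}\sum_{k\in G}\operatorname{var}_k(\chi^G),\qquad t_G=\max\Big\{1,\ \max_{k\in G}\sup_g\frac{\sigma_k^2(g)}{\operatorname{var}_k(g)}\Big\}.$$
These are the variance of MBAR on $G$ for independent samples and the largest autocorrelation time in $G$. Let $\Phi$ be the standard normal distribution function.

**Theorem IV.1.** *There is an absolute constant $c>0$ with the following property. Put $\Lambda=N^c$. Assume that each $P_k$ preserves $\pi_k$ and that $L,\tau_1,\tau_L\le\Lambda$.*

*(a) With either list, for every $z\ge0$,*
$$\mathbf P\Big(\text{the procedure answers and }|\hat\Delta-\Delta|>z\sqrt{\hat{\mathcal A}/N}\Big)\le2\Phi(-z)+N^{-1/200}.$$

*Moreover, the following hold with probability at least $1-N^{-1/200}$.*

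*(b) With either list, no state with $\tau_k\le\Lambda$ is ever flagged.*

*(c) Suppose the full list is used and initially contains a $\Lambda$-regular allocation. Then the procedure answers, and for every such allocation $\kappa$,*
$$\hat{\mathcal A}\le\mathcal A(\kappa)+N^{-1/800}.$$

*(d) Suppose the greedy list is used and the uniform allocation on some set $G$ is $\Lambda$-regular. Then the procedure answers, and for every such $G$,*
$$\hat{\mathcal A}\le4\,t_G\,L\Big(\frac{\mathcal A_0(G)}{|G|}+1\Big)+N^{-1/800}.$$

The proof is in the supplement.

Part (a) requires neither mixing nor overlap of the intermediate states. Parts (c) and (d) require nothing beyond invariance of the states outside the comparison set. All bounds are uniform, so they cover barriers that are never crossed as well as barriers crossed a few times during the run.

For a fixed system, consider all allocations with irreducible overlap matrix and finite mixing times, and suppose there is at least one. Since $\mathcal A$ is continuous on allocations with a given support, part (c) gives $\hat{\mathcal A}\le\inf_\kappa\mathcal A(\kappa)+o(1)$ in probability. Thus not knowing which states to remove costs nothing at leading order.

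In part (d), the quantity $t_GL\mathcal A_0(G)/|G|$ is the usual bound on the variance obtained by sampling all $L$ states equally and then discarding those outside $G$.

### B. Why unexplored traps do not bias the estimate

The intermediate states may contain regions of enormous weight that no tour enters. The next lemma shows that this weight is irrelevant when few tours are lost.

**Lemma IV.2.** *Suppose tours start exactly from $\pi_1$, and $n\ge8\tau_L$. Let $\varepsilon$ be the probability that a tour is lost. If $\mathbf EV_L>4K\varepsilon$, then*
$$0\le\frac{\kappa_L}{\kappa_1}e^{y-\Delta}-\mathbf EV_L\le4K\varepsilon .$$

*Proof.* The last point of a sojourn from $x$ has law $U_k(x,\cdot)$, where
$$U_k=\frac1n\sum_{t\ge0}\Big(1-\frac1n\Big)^tP_k^t,\qquad \sup_x\|U_k(x,\cdot)-\pi_k\|_{\rm TV}\le\frac{2\tau_k}n. \tag{7}$$
Consider the Markov chain that records the state and first configuration of each sojourn, without stopping. Both $U_k$ and the choice of the next state preserve the finite measure $w_kq_k\,d\mu$. Let $\mathbf Q$ be the associated two-sided stationary law, scaled so that $\mathbf Q(k_0=1)=1$. Then
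$$\mathbf Q(k_0=L)=\frac{w_Lc_L}{w_1c_1}=\frac{\kappa_L}{\kappa_1}e^{y-\Delta}.$$

On $\{k_0=1\}$, the future under $\mathbf Q$ has the law of a tour. Shifting each visit to $L$ to time zero gives
$$\mathbf EV_L=\mathbf Q\big(k_0=L,\ k_{-j}=1\text{ for some }1\le j<K\big).$$
The difference in the lemma is therefore
$$D=\mathbf Q\big(k_0=L,\ k_{-j}\ne1\text{ for all }0\le j<K\big)\ge0 .$$

Let $a_r$ be the $\mathbf Q$-measure of the event that $r$ given consecutive states all differ from $1$. By stationarity,
$$\mathbf Q(k_0=1;\ k_{-1},\dots,k_{-K}\ne1)=a_K-a_{K+1}=\mathbf Q(k_0=1;\ k_1,\dots,k_K\ne1)=\varepsilon. \tag{8}$$

Let $h(x)$ be the probability that the chain started at $(L,x)$ reaches state $1$ within $K$ moves. On the event defining $D$, the first such arrival is preceded by $K$ states different from $1$. Summing (8) over the $K$ possible arrival times gives
$$D\,\inf h\le K\varepsilon .$$
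A tour that visits $L$ and does not return within $K$ further moves is lost. Hence
$$\mathbf EV_L\,(1-\sup h)\le K\varepsilon ,$$
and so $\sup h\ge3/4$. By (7), $\sup h-\inf h\le4\tau_L/n\le1/2$. Thus $\inf h\ge1/4$ and $D\le4K\varepsilon$. ∎

### C. Independent trajectories are not enough

Some assumption on the end states is unavoidable, because the weight of an unreachable part of state $L$ can be changed without affecting any observation. Passing configurations between states and invariance of the kernels are needed as well.

**Proposition IV.3.** *There are two systems with $L=4$, each with $\tau_1=\tau_4=1$ and a $15$-regular allocation, with the following property. Any estimator based on the energies of independent trajectories from the points $x_k$, of any lengths, errs by at least $\frac12\log2$ with probability at least $\frac12$ in one of the systems.*

*If the kernel outside the regular allocation need not preserve its target, the same holds for procedures that pass configurations between states.*

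*Proof.* Take four disjoint intervals $a,a',b,b'$ with Lebesgue measure. Let $q_1,q_2,q_3,q_4$ be the indicators of $a\cup a'$, $a\cup b$, $a'\cup b'$ and $b\cup b'$. Choose $x_1,x_2\in a$ and $x_3,x_4\in b'$.

In each system one state has a trap. Its kernel draws from its target conditioned on the trap or on the complement, whichever contains the current point. The other kernels draw independently from their targets.

| System | Lengths of $a,a',b,b'$ | Trapped state | Trap | $\Delta$ |
|---|---|---|---|---|
| I | $1,1,1,1$ | 3 | half of $a'$, with $b'$ | $0$ |
| II | $1,1,2,2$ | 2 | $a$, with half of $b$ | $-\log2$ |

For the uniform allocation on the three untrapped states, the values of $\kappa_kO_{kl}$ along the path are $1/12,1/12$ in system I and $1/15,2/21$ in system II.

The energies reveal only which interval contains the configuration. In both systems, states 1, 2 and 4 choose between their two intervals independently with odds $1:1$, and state 3 does so with odds $1:2$. The data have the same law while the values of $\Delta$ differ by $\log2$, which proves the first claim.

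For the second, let the trapped kernel always draw from the trap. The interval produced by each kernel is then independent of its input and has the same law in both systems. ∎

## V. Applications

### A. A model with a hidden barrier

In system I, let state 3 draw from all of $\pi_3$ with probability $\eta$ at each step. For the uniform allocation on four states, $\chi$ equals $4$ on $a\cup a'$ and $-4$ on $b\cup b'$, up to a constant. Equation (3) gives
$$\mathcal A=8+\frac{8(1-\eta)}{3\eta}.$$
For the uniform allocation on $\{1,2,4\}$ it gives $\mathcal A=18$. Removing a state can therefore help by an arbitrarily large factor.

When $\eta N\ll1$, the trajectory of state 3 usually shows no autocorrelation at all. Nevertheless, with the full list the procedure reports a valid variance of at most $18+o(1)$, uniformly over $\eta\in[0,1]$.

### B. Umbrella sampling

For the free energy difference between basins $A$ and $B$ of a density $q$, take $q_1=\mathbf 1_Aq$ and $q_L=\mathbf 1_Bq$, with the umbrella windows as intermediate states. Suppose that some corridor of windows, together with the basins, has a $\Lambda_0$-regular uniform allocation, and that $L\le\Lambda_0$.

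Parts (a) and (d) give accuracy $\epsilon$ at any fixed confidence level in $\operatorname{poly}(\Lambda_0)(1+\epsilon^{-2})$ steps, with at most $L^2$ solutions of (1). This cost does not depend on the barriers outside the corridor, and the corridor need not be known.

## VI. Conclusions

We have given a systematic procedure for removing states from an MBAR calculation. For exactly invariant samplers, its error bars need mixing only in the end states. With the full list, it asymptotically matches the best regular choice of states and allocation, however many other states are trapped.

The result has limits. The constant $c$ is very small, and we have not tuned or tested the procedure numerically. Mixing is measured from the worst starting point. Exact invariance excludes integrators with uncorrected time-step error. The sharp bound uses an exponential search, and its benchmark is MBAR rather than the best possible estimator. We do not know whether polynomial arithmetic suffices for that bound.

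---

# Supplement: Proof of Theorem IV.1

## S1. Preliminaries

### A. Conventions and outline

Call a state *fast* if $\tau_k\le\Lambda$. Write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le(\Lambda\log N)^Cb$ for an absolute constant $C$. Since $2\le L\le N^c$, a small enough $c$ makes $N$ as large as we need and makes each such factor at most $\lambda^{1/10}$.

An event is *negligible* if its probability is $O(N^{-10})$. We discard at most $N^3$ such events. We analyze the procedure without its budget limit, which can only enlarge the event in part (a), and check the budget in Section S4.

A burn-in ends within total variation distance $2^{-\lfloor\sqrt n/\Lambda\rfloor}$ of $\pi_1$, and there are at most $N$ tours. We may therefore assume that all tours start exactly from $\pi_1$.

Section S2 proves (b), and Section S3 proves (a). Section S4 shows that each list contains an allocation with a small forecast, which gives (c) and (d).

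### B. Fast states

Let $k$ be fast, $|g|\le1$ and $\langle g\rangle_k=0$. Put $\Sigma=\sum_{t=1}^\ell g(Y_t)$ for a fixed $\ell$. For any initial law,
$$\mathbf E\Sigma^2=\ell\sigma_k^2(g)+\tilde O(1),\qquad \Sigma\lesssim\sqrt\ell\ \text{ outside a negligible event}. \tag{S1}$$

For the first claim, note that $\|P_k^tg\|_\infty\le2\cdot2^{-\lfloor t/\tau_k\rfloor}$. Hence $\mathbf Eg(Y_s)g(Y_{s+t})$ differs from its stationary value by at most $4\cdot2^{-\lfloor(s-1)/\tau_k\rfloor-\lfloor t/\tau_k\rfloor}$. Summing this bound and the tails of the stationary covariances gives the claim.

For the second, the function $\sum_{t\ge0}P_k^tg$ is bounded by $4\tau_k$ and solves the Poisson equation. It expresses $\Sigma$ as a martingale with increments $\tilde O(1)$ plus a remainder $\tilde O(1)$, and Azuma's inequality applies.

Interpolation between $L^1$ and $L^\infty$ bounds the norm of $P_k^t$ on centered functions in $L^2(\pi_k)$ by $2\cdot2^{-\lfloor t/\tau_k\rfloor/2}$. Hence $\sigma_k^2(g)\lesssim\operatorname{var}_k(g)$, and $t_G\lesssim1$ in part (d).

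The weights depend on data from all states, including trapped ones. We therefore need estimates that are uniform in the weights.

**Lemma S1.** *Let $k$ be fast. Outside a negligible event, the following holds for all $g=\sum_l\alpha_lp_l^w$ with $|\alpha_l|\le1$, $w\ge0$ and $w_k>0$. The pilot mean and variance of $g$ are within $\tilde O(M^{-1/2})$ of $\langle g\rangle_k$ and $\operatorname{var}_k(g)$. Its batch-means estimate is within $\tilde O(1/n)$ of $\sigma_k^2(g)$.*

*Proof.* We use three standard facts [19, Theorems 9.5, 9.4 and 9.1].

- The positivity sets of a $d$-dimensional vector space of functions have VC dimension at most $d$.
- A class bounded by $1$, whose subgraphs have VC dimension $d\ge1$, has $L^1(Q)$ covering numbers at most $\mathcal N(\delta)=(C/\delta)^{Cd}$ for every probability measure $Q$.
- For a class bounded by $1$ with covering numbers $\mathcal N$, and $r$ independent identically distributed samples, some empirical mean deviates by more than $\delta$ with probability at most $8\mathcal N(\delta/8)e^{-r\delta^2/512}$.

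The inequality $g(x)>t$ is equivalent to
$$\sum_l\alpha_lw_l\,q_l(x)-\sum_lw_l\,t\,q_l(x)>0,$$
so our class has $d\le2L$. Consider three functions of a batch: the mean of $g$, the square of that mean, and the mean of $g^2$. Covering the class under the pooled empirical measure of the batches shows that each has covering numbers of the same form.

The even-numbered batches are jointly within total variation distance $M2^{-\lfloor n/\Lambda\rfloor}$ of independent stationary batches. So are the odd-numbered batches after the first. The first batch changes averages by $O(1/M)$. All three batch averages are therefore uniformly within $\tilde O(M^{-1/2})$ of their stationary expectations.

This proves the first claim. By (S1), the batch-means estimate has error $\tilde O(nM^{-1/2}+1/n)=\tilde O(1/n)$. ∎

### C. Consequences of admissibility

Write $\operatorname{osc}\phi=\max\phi-\min\phi$.

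**Lemma S2.** *If the strong edges connect $S$, then $\kappa_k\ge1/(2\lambda)$ on $S$, and for every $\phi\in\mathbb R^S$,*
$$\operatorname{osc}\phi\le2\lambda L\sum_k\kappa_k\big|((I-F)\phi)_k\big|. \tag{S2}$$
*In particular, $\bar u$ is well defined and $\operatorname{osc}\bar u\le4\lambda L$. Every tour satisfies*
$$\Big\|V-\frac\kappa{\kappa_1}\Big\|_1\le2\lambda L\,\Big\|e_1-e_{k_J}+\sum_k\Xi_k\Big\|_1. \tag{S3}$$
*The same inequality holds with both vectors averaged over tours.*

*Proof.* Each $k$ lies on a strong edge, and both $\kappa_kF_{kl}$ and $\kappa_lF_{lk}$ are at most $\kappa_k$. This gives the first claim.

Using $\kappa F=\kappa$, and then the Cauchy–Schwarz inequality along a path of strong edges,
$$\sum_k\kappa_k\phi_k((I-F)\phi)_k=\frac12\sum_{k,l}\kappa_kF_{kl}(\phi_k-\phi_l)^2\ge\frac{(\operatorname{osc}\phi)^2}{2\lambda L}.$$
Subtracting $\min\phi$ from $\phi$ gives (S2). Thus the kernel of $I-F$ consists of the constants, and its range is $\{g:\kappa\cdot g=0\}$. The vector $b$ lies in this range and has $\sum_k\kappa_k|b_k|=2$.

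Summing the first definition in (5) over $k$ gives
$$(V-\kappa/\kappa_1)(I-F)=e_1-e_{k_J}+\sum_k\Xi_k .$$
Given $|g|\le1$, solve $(I-F)\phi=g-(\kappa\cdot g)e_1/\kappa_1$. By (S2) we may take $|\phi|\le2\lambda L$. Since $V_1=1$, the first coordinate of $V-\kappa/\kappa_1$ vanishes, and so
$$(V-\kappa/\kappa_1)\cdot g=(V-\kappa/\kappa_1)(I-F)\phi .$$
Maximizing over $g$ proves (S3). The argument is linear, so it also applies to averages. ∎

## S2. Fast States Are Not Flagged

Fix a pilot calculation satisfying Lemma S1, an admissible allocation and a fast state $k\in S$. Recall that $\bar\chi\lesssim\lambda$.

Since $\mathbf P(\ell\ge t)=n\,\mathbf P(\ell=t)$, a sojourn from $x$ in any state $l$ satisfies
$$\mathbf E\sum_{t\le\ell}g(Y_t)=n\,U_lg(x). \tag{S4}$$

Condition on everything up to the start of a sojourn in $k$. By (7), (S4) and Lemma S1,
$$\big\|\mathbf E(e_{k_{j+1}}-F_{k\cdot})\big\|_1\lesssim1/n,\qquad \mathbf EX_j\lesssim\lambda/\sqrt n\le\lambda^{-15}.$$
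Replacing $\bar\pi_k(\bar\chi)$ by $\langle\bar\chi\rangle_k$ in (4) changes $X_j$ by $(\ell/n)\,\tilde O(\lambda^{-53})$. Hence (S1) and Lemma S1 give
$$\mathbf EX_j^2-s_k\lesssim\lambda^2/n\le\lambda^{-30}.$$

Outside a negligible event we have $\ell\lesssim n$, and then $X_j\lesssim\lambda$ by (S1). This excludes (F1). Since $\|X_j\|_4\lesssim\lambda\sqrt n$, clipping changes the two moments by $O(N^{-3})$. The same estimates therefore hold for $\tilde X_j$.

A tour has at most $K$ sojourns. Azuma's inequality gives, outside negligible events,
$$\|\Xi_k\|_1\lesssim\sqrt K+K/n\lesssim\lambda^2,$$
which excludes (F2). In the same way, the average of $\Xi_k$ over the tours has norm $\tilde O(\sqrt{K/M}+K/n)$, which is below $\lambda^{-4}$.

Each summand of $C_k$ equals
$$\tilde X_j^2-s_k+2W_j\tilde X_j .$$
Here $W_j$ is known at the start of the sojourn and satisfies $|W_j|\le K\lambda^2$, whatever the other states have done. The summand is thus $\tilde O(\lambda^8)$, with conditional mean $\tilde O(\lambda^{-9})$. By Azuma's inequality, the average of $C_k$ is
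$$\tilde O\big(K\lambda^{-9}+\lambda^8\sqrt{K/M}\big)=\tilde O(\lambda^{-5}).$$
This excludes (F3). There are at most $L$ audits, so part (b) follows. ∎

## S3. A Passed Audit Gives a Valid Error Bar

Nothing in this section uses mixing of an intermediate state. Expectations refer to a new tour, given the pilot calculation and the allocation.

**Lemma S3.** *Outside a negligible event, an allocation that passes its audit satisfies*
$$\varepsilon\lesssim\frac1M,\qquad \Big\|\mathbf EV-\frac\kappa{\kappa_1}\Big\|_1\lesssim\lambda^{-3},\qquad \mathbf EW^2\le\frac{\bar{\mathcal A}}{\kappa_1}+\tilde O(\lambda^{-1}).$$

*Proof.* Suppose no state is flagged. By (S3) and (F2), a lost tour in the audit would satisfy
$$K\le2\lambda+2\lambda L(2+L\lambda^{5/2})<\lambda^4,$$
which is impossible. So no tour is lost, and by (F1) no score is clipped.

By (S3) and (F3), the average of $V$ is within $2L^2\lambda^{-3}$ of $\kappa/\kappa_1$ in $\ell^1$. The sums in (5) telescope to
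$$W^2=\sum_ks_kV_k+\sum_kC_k .$$
Since $s_k\le\bar{\mathcal A}/\kappa_k\le2\lambda^2$, the average of $W^2$ is at most $\bar{\mathcal A}/\kappa_1+\tilde O(\lambda^{-1})$.

It remains to pass from averages to expectations. An event of probability above $10\log N/M$ is missed by all $M$ tours with probability at most $N^{-10}$. We may therefore assume that losing a tour and clipping a score both have probability $\tilde O(1/M)$.

The counts $V_k$ are $O(\lambda^4)$, and $W^2\mathbf 1_{\text{no clipping}}$ is $O(\lambda^{12})$. By Hoeffding's inequality, their averages are within $\tilde O(\lambda^{-58})$ of their expectations. Finally, (4) gives the crude bound
$$\|W\|_4\lesssim K\lambda\sqrt n\lesssim\lambda^{21}. \tag{S5}$$
By the Cauchy–Schwarz inequality, tours with clipping contribute $\tilde O(\lambda^{42}M^{-1/2})=\tilde O(\lambda^{-28})$ to $\mathbf EW^2$. ∎

*Proof of part (a).* Condition on an allocation satisfying Lemma S3, and put $Z=\kappa_1\overline W/\sqrt n$.

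**Bias.** We have $\bar\pi_k(\bar\chi)=(F\bar u)_k=\bar u_k-b_k$. Also, $\bar\chi(Y_\ell)$ is the conditional mean of $\bar u_{k_{j+1}}$. By (S4),
$$\frac{\mathbf EW}{\sqrt n}=\mathbf E\sum_{j<J}\big(\bar u_{k_{j+1}}-\bar u_{k_j}+b_{k_j}\big)=\mathbf E\bar u_{k_J}+\frac1{\kappa_1}-\frac{\mathbf EV_L}{\kappa_L}.$$
Since $\bar u_1=0$, we have $|\mathbf E\bar u_{k_J}|\le4\lambda L\varepsilon$. Lemmas S2 and S3 give $\mathbf EV_L\ge1/(4\lambda)>4K\varepsilon$, so Lemma IV.2 applies and yields
$$1-\mathbf EZ=e^{y-\Delta}+\tilde O(\lambda K\varepsilon)=e^{y-\Delta}+\tilde O(\lambda^{-135}). \tag{S6}$$
This error is much smaller than $N^{-1/2}=\lambda^{-100}$.

**Variance.** Put $T=(1+1/\lambda)\sqrt N\,(Z-\mathbf EZ)$. Since $m\ge(1-2/\lambda)\kappa_1N/n$,
$$\operatorname{var}T\le(1+6/\lambda)\,\kappa_1\operatorname{var}W\le\hat{\mathcal A}\le2\lambda. \tag{S7}$$
Lemma S3 also gives $\mathbf EZ\lesssim\lambda^{-15}$. By Chebyshev's inequality, $|Z-\mathbf EZ|\le\lambda^{-2}$ except with probability $2\lambda^5/N$.

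On that event, both $1-Z$ and $e^{y-\Delta}$ exceed $1-2\lambda^{-2}$. The logarithm in (6) is then defined, and (S6) gives
$$\sqrt N\,|\hat\Delta-\Delta|\le|T|+\lambda^{-30}. \tag{S8}$$

**Tails.** Part (a) is trivial for $z\le1/\lambda$, so take $z>1/\lambda$. Recall that $\hat{\mathcal A}\ge\lambda^{-1/2}$. We bound the probability that $|T|>z\hat{\mathcal A}^{1/2}-\lambda^{-30}$.

If $\operatorname{var}T<\lambda^{-4}$, Chebyshev's inequality bounds it by $O(\lambda^{-3/2})$.

Otherwise $\operatorname{var}W\ge\lambda^{-4}/2$ by (S7). Using (S5) and $m\ge\lambda^{166}$, the Berry–Esseen error for $T$ is $\tilde O(\lambda^{63+6-83})=\tilde O(\lambda^{-14})$. Since $\operatorname{var}T\le\hat{\mathcal A}$, the probability is at most
$$2\Phi(-z+\lambda^{-29})+\tilde O(\lambda^{-14}).$$

In either case, (S8) and the discarded events give a total of at most $2\Phi(-z)+1/\lambda$. ∎

## S4. The Chosen Forecast Is Small

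### A. The budget

Outside negligible events, the pilot calculation and all audits use $\tilde O(MKn)=\tilde O(\lambda^{176})$ steps. By Wald's identity and Lemma S3, a tour in the final step has expected cost at most
$$\lceil\sqrt n\,\rceil+n\,\mathbf EJ=\frac n{\kappa_1}\big(1+\tilde O(\lambda^{-3})\big).$$
Its cost has standard deviation $O(Kn)$. By Chebyshev's inequality, the $m$ tours use at most $(1-1/(2\lambda))N$ steps, except with probability below $\lambda^{-100}$. The total is then below $N$.

By part (b), fast states are never removed. It therefore suffices to show that the list always contains an admissible allocation with a suitable forecast. The chosen allocation has a forecast no larger, and each failed audit removes a state, so some audit is passed. For forecasts of size $\tilde O(1)$, equation (6) adds only $\tilde O(\lambda^{-1/2})$, which is below $\frac12N^{-1/800}$.

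### B. The full list

Let $\kappa$ be $\Lambda$-regular. For $d\in\mathbb R^S$ with $\sum_ld_l=0$, define
$$\Psi(d)=\sum_k\kappa_k\Big\langle\log\sum_lp_le^{d_l}\Big\rangle_k-\kappa\cdot d .$$
Define $\bar\Psi$ in the same way with pilot averages. Its critical points give solutions $\bar f=f+d$ of (1). We have $\nabla\Psi(0)=0$, and Lemma S1 gives $\|\nabla\bar\Psi-\nabla\Psi\|_2\le\delta$ everywhere, for some $0<\delta\lesssim M^{-1/2}$.

For $\|d\|_2\le1$, the Hessian of $\Psi$ is a graph Laplacian with weights at least $e^{-4}\kappa_kO_{kl}$. By regularity, its eigenvalues on the subspace $\sum_ld_l=0$ are at least $\gamma=1/(e^4\Lambda L^2)$.

On the sphere of radius $2\delta/\gamma<1$ we therefore have
$$d\cdot\nabla\bar\Psi(d)\ge\gamma\|d\|_2^2-\delta\|d\|_2>0 .$$
So $\bar\Psi$ attains its minimum over the ball at an interior point. This gives a solution of (1) with
$$\|\bar p_l-p_l\|_\infty\lesssim M^{-1/2},\qquad F_{kl}-O_{kl}\lesssim M^{-1/2}.$$
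The strong edges then connect $S$. The weights of the Hessian of $\bar\Psi$ are positive on these edges, so the solution is unique up to a constant.

Inequality (S2) holds for $O$ with $\Lambda$ in place of $\lambda$. Hence $u\lesssim1$ and $\mathcal A(\kappa)\lesssim1$. Applied to
$$(I-O)(\bar u-u)=(F-O)\bar u,$$
it also gives $\|\bar\chi-\chi\|_\infty\lesssim\lambda M^{-1/2}$. By Lemma S1, $s_k=\sigma_k^2(\chi)+\tilde O(1/n)$, and so
$$\bar{\mathcal A}(\kappa)=\mathcal A(\kappa)+\tilde O(1/n).$$
Thus $\kappa$ is admissible, and part (c) follows. ∎

### C. The greedy list

Let the uniform allocation on $G$ be $\Lambda$-regular. The sets on the list may contain trapped states, so the argument must allow arbitrary pilot data outside $G$.

**Steps 1 and 2 never discard a state of $G$.** Suppose $G\subseteq S$, and let $\{k,l\}$ be an edge of the graph that makes $G$ regular. The quantity $\kappa_kO_{kl}$ is symmetric in $k,l$ and is at most $\int\min(\pi_k,\pi_l)\,d\mu$. By Lemma S1, each of the two pilot trajectories enters the support of the other state. So step 1 keeps $G$.

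For any weights on $S$, Lemma S1 also gives
$$\sum_{i\in S}\min(F_{ki},F_{li})\ge\int\min(\pi_k,\pi_l)\,d\mu-\tilde O(M^{-1/2})\ge\frac1{2\Lambda}.$$
Hence some $i\in S$ has $F_{ki},F_{li}\ge1/(2\Lambda L)$. Since $2\Lambda L^2\le\lambda$, the states $k$ and $l$ are joined by at most two strong edges. So step 2 keeps $G$.

**One listed set has small apparent autocorrelation times.** Let $S$ be the last set on the list that contains $G$. By Lemma S1,
$$s_k\le t_G\,(v_k+\lambda^{-4})\qquad\text{for }k\in G .$$
Either $S=\{1,L\}$, or the state deleted next belongs to $G$. That state has the largest ratio among the intermediate states, so in both cases the inequality holds for all $k\in S$. With $\kappa$ uniform on $S$,
$$\bar{\mathcal A}(\kappa)\le t_G\,(\mathcal V+\lambda^{-4}),\qquad \mathcal V:=\sum_{k\in S}\kappa_kv_k. \tag{S9}$$

**The other states cannot make $\mathcal V$ large.** Jensen's inequality gives $\bar\chi^2\le\sum_l\bar p_l\bar u_l^2$. Using $\kappa F=\kappa$ and $F\bar u=\bar u-b$,
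$$\mathcal V\le\sum_k\kappa_k\big(\bar u_k^2-(\bar u_k-b_k)^2\big)=2(\bar u_1-\bar u_L)-2|S| .$$
Since $\bar\pi_1(\bar\chi)-\bar\pi_L(\bar\chi)=\bar u_1-\bar u_L-2|S|$, this reads
$$\mathcal V\le2\big(\bar\pi_1(\bar\chi)-\bar\pi_L(\bar\chi)\big)+2|S|. \tag{S10}$$

Equation (2) for the uniform allocation on $G$ gives the pointwise identity
$$\frac1{|G|}\sum_{k\in G}\big(\chi^G-\langle\chi^G\rangle_k\big)\pi_k=\pi_1-\pi_L .$$
Integrate it against $\bar\chi$ and apply the Cauchy–Schwarz inequality. With $\alpha=|S|\,\mathcal A_0(G)/|G|$, this gives
$$\langle\bar\chi\rangle_1-\langle\bar\chi\rangle_L\le\Big(\alpha\sum_{k\in G}\kappa_k\operatorname{var}_k(\bar\chi)\Big)^{1/2}\le\alpha+\frac14\sum_{k\in G}\kappa_k\operatorname{var}_k(\bar\chi).$$

Only fast states appear here. Lemma S1 therefore lets us replace their means and variances by pilot values, with error $\tilde O(\lambda^2M^{-1/2})$. Substituting into (S10) gives
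$$\mathcal V\le2\alpha+\tfrac12\mathcal V+2|S|+\tilde O(\lambda^{-68}).$$
Solving for $\mathcal V$, and using (S9) and $|S|\le L$, we obtain
$$\bar{\mathcal A}(\kappa)\le4\,t_G\,L\Big(\frac{\mathcal A_0(G)}{|G|}+1\Big)+\tilde O(\lambda^{-4}).$$
The right-hand side is $\tilde O(1)$, so $\kappa$ is admissible. Part (d) follows. ∎
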